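# Sparsity regularization can prevent graph neural networks from extrapolating

Claude

*Autonomous unpublished manuscript*

## Abstract

Nerem, Chen, Dasgupta and Wang proved that a min-aggregation graph neural network (GNN) with nearly optimal $L_0$-regularized loss on a few small graphs must approximately run Bellman-Ford (BF) on every graph. We ask whether this is a fact about sparsity or a fact about BF. Does every algorithm that these networks can express have a finite training set with the same effect?

The answer is no. Run BF from three classes of sources, and report the nearest class together with its margin. Fix a sufficiently deep architecture, which can compute this exactly. Then for **every** finite training set and **every** regularization strength, **every** near-minimizer of the loss is, in the worst case, no better than a constant predictor. Constant error is also unavoidable for a pure $(\min,+)$ dynamic program, and for a scalar sum of three capped BF steps, where it persists on average over large random graphs. The cause is topological. Finally, we prove that it is decidable whether a given algorithm has a training set that guarantees extrapolation, and that one can be computed whenever it exists.

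## 1 Introduction

A network trained on small graphs can behave arbitrarily on graphs it has not seen. Neural algorithmic alignment tries to prevent this by giving the network the structure of a classical algorithm. The standard example pairs min-aggregation GNNs with the BF update

$$\Gamma(x)_v=\min_{u\in\mathcal N(v)}\{x_u+w_{uv}\}.$$

Nerem et al. [9] turned this resemblance into a guarantee. They penalize the number of non-zero parameters and construct a finite training set on which nearly optimal loss forces the network to compute $\Gamma^K$, up to proportional error. Their theorem holds for any number $L\ge K$ of layers, any depth $m$ of the multilayer perceptrons (MLPs) inside each layer, and any width.

There is a tempting explanation that does not mention shortest paths. A network that agrees with an algorithm on rich enough data, and deviates elsewhere, seems to need extra parameters to produce the deviation. The penalty should remove them. If so, every expressible algorithm would have its own finite certificate of extrapolation.

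> We show that deviating can be strictly cheaper than being correct, on every finite training set. For simple algorithms built from BF, a low sparsity-regularized loss guarantees that the network does **not** extrapolate.

**Contribution.** We exhibit this failure for nearest-source classification at every MLP depth (Theorem 2.3). We also exhibit it in the scalar architecture of [9], where it becomes a failure of size generalization (Theorem 2.4). Theorem 2.5 gives the general obstruction. The cost of fitting finite data is governed by the dimension of the set of outputs, whereas correctness requires enough neurons to carry those outputs continuously. Theorem 2.6 decides, for any given algorithm and architecture, whether a certificate exists.

### 1.1 Related work

**Neural algorithmic alignment.** Wittig et al. [14] extend the BF guarantee to a weighted $\ell_1$ penalty. They also show that finite covers teach general algorithms approximately, provided the regularizer controls a Lipschitz constant. Numeroso [10] proves that accurate networks with non-negative weights contain exact pure dynamic programs. Our targets are Lipschitz, exactly representable and defined on bounded features, and one is a pure dynamic program. So these general positive results have no counterpart for the $L_0$ guarantee.

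**Bottlenecks in deep networks.** The closest mechanism is due to Jacot [6], who studies weight decay in deep MLPs. He distinguishes the rank of a function's Jacobian from the narrowest bottleneck through which it factors, and notes that three classes cannot meet after a one-dimensional bottleneck. We use both ideas. In his results, the depth at which a too-narrow bottleneck is guaranteed depends on the data. Here one architecture fails on all finite data sets. Using a steep ReLU as a switch outside a thin region is standard in approximation theory [13].

**Teaching and identifiability.** Certificates are a robust form of teaching set [5]. Finite samples can identify ReLU networks locally [2], but unrestricted networks can hide a bump between the samples [12]. Adding such a bump costs parameters, whereas our incorrect networks save them. Caro [3] proves undecidability results for teaching general classes. Le et al. [8] use quantifier elimination to study whether sparse training problems attain their optimum. Our decision problem ranges over training sets of unbounded size, so it needs a stronger tool [4].

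## 2 Limits of Extrapolation Guarantees

### 2.1 Model

Graphs are finite and undirected, with node features $x_v\in[0,1]^q$ and edge weights $w_{uv}\in[0,1]$. Each node has a self-loop of weight zero, so $v\in\mathcal N(v)$. The operator $\Gamma$ acts on each feature coordinate separately.

A *MinAgg GNN* [9] starts from $h_v^{(0)}=x_v$ and computes

$$h_v^{(\ell)}=f^{\mathrm{up},(\ell)}\Big(\min_{u\in\mathcal N(v)}f^{\mathrm{agg},(\ell)}\big(h_u^{(\ell-1)}\oplus w_{uv}\big)\oplus h_v^{(\ell-1)}\Big),\qquad \ell=1,\dots,L.$$

Here $\oplus$ is concatenation and the minimum is coordinatewise. Each MLP is a composition of $m$ *sublayers* $y\mapsto\sigma(Wy+b)$, where $\sigma$ is the ReLU. The output is $f_\theta(G,v)=h_v^{(L)}\in\mathbb R^c$. We fix $L,m,q,c$ and allow arbitrary hidden widths. The setting of [9] is $q=c=1$.

Given a target $f$ and a non-empty finite set $X$ of pairs $(G,v)$, let $e_X(\theta)$ be the mean of $\|f_\theta-f\|_\infty$ over $X$. Let $e_\infty(\theta)$ be its supremum over all pairs. The loss is

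$$\mathcal L_{\mathrm{reg}}(\theta)=e_X(\theta)+\eta\|\theta\|_0 .$$

A *near-minimizer* is a network whose loss exceeds the infimum by less than $\eta$.

**Definition 2.1.** The set $X$ is a *certificate* for $f$ if there are $C,\eta_0>0$ such that, whenever $0\le\epsilon<\eta\le\eta_0$, every network with loss within $\epsilon$ of the infimum has $e_\infty\le C\epsilon$.

This is the form of guarantee in [9], with additive error in place of multiplicative error.

### 2.2 Toy Example

Consider passing a class label and a confidence through an MLP. The possible values form the *tripod*

$$\mathbb T=\{y\in[0,1]^3:\text{at most one coordinate of }y\text{ is non-zero}\}.$$

**Theorem 2.2.** *Let $n\ge4$. For every finite $Y\subset\mathbb T$, some MLP with $n$ sublayers and at most $n+16$ non-zero parameters is the identity on $Y$. Every MLP with $n$ sublayers and fewer than $2n$ non-zero parameters differs from the identity by at least $1/2$ somewhere on $\mathbb T$.*

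*Proof Sketch.* Cut one leg off the tripod and lay it beside the other two on a line. The result passes through one neuron per sublayer. On a finite set, a steep ReLU performs the cut, and the penalty does not charge for steepness. On the whole tripod, any continuous map to a line confuses the tip of one leg with a point on the other two. ∎

### 2.3 Main Results

Let $q=c=3$, and let $d=\Gamma^K(x)_v$ list the $K$-step distances from $v$ to three classes of sources. *Nearest-source classification* has outputs

$$N_i(G,v)=\sigma\Big(\min_{j\ne i}d_j-d_i\Big),\qquad i=1,2,3.$$

These lie in $[0,1]$, so a constant predictor has error at most $1/2$.

**Theorem 2.3.** *Let $K,m\ge1$ and $L\ge8K+29$. Some MinAgg GNN computes $N$ exactly. However:*

1. *Every finite training set is fitted exactly with at most $mL+(5m+3)K+28$ non-zero parameters.*
2. *Every network with fewer than $2mL$ non-zero parameters has error at least $1/2$ on some one-node graph.*

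*Hence, for every finite $X$ and every $\eta>0$, every near-minimizer has $e_\infty\ge1/2$.*

As $L$ grows, any network that beats the constant predictor has at least $2-o(1)$ times the optimal loss. On data of fixed precision, the failure occurs even with all parameters restricted to $[-4,4]$ (Corollary C.1).

The next example needs neither vector features nor surplus layers. Put

$$g_1(x,w)=x+w,\qquad g_2(x,w)=(1-x)+w,\qquad g_3(x,w)=x+(1-w),$$

and add three capped BF steps:

$$S(G,v)=\sum_{i=1}^3\min\Big\{\tfrac13,\ \min_{u\in\mathcal N(v)}g_i(x_u,w_{uv})\Big\}.$$

Let $\Omega_0=[0,1]^2$, and let $\Omega_i=\{p\in\Omega_0:g_i(p)\ge1/3\}$ for $i=1,2,3$. A *random star* has a center $v$ with $x_v=1/2$. We choose $I\in\{0,1,2,3\}$ uniformly and draw the leaf data $(x_u,w_{uv})$ independently and uniformly from $\Omega_I$.

**Theorem 2.4.** *Let $q=c=1$, $L\ge1$ and $m\ge32$. Some MinAgg GNN computes $S$ exactly. For every finite $X$ and every $\eta>0$, every near-minimizer has error at least $1/6$ on a graph with at most three nodes. Its expected error at the center of a random star with $n$ leaves is at least $1/12-o(1)$ as $n\to\infty$.*

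*Proof Sketch of Theorems 2.3 and 2.4.* The output of $N$ lies on a tripod, and so do the messages of $S$ after an affine change. Theorem 2.2 therefore gives very sparse interpolants. Any network that is as sparse sends the relevant information through a single real number, and must confuse two inputs with different answers. ∎

More generally, let $\varphi:[0,1]^q\to\mathbb R_{\ge0}^c$ be continuous and piecewise affine, with finitely many pieces. Let $r\ge1$ be the dimension of its image, and define

$$\omega(\varphi)=\inf_{\psi}\ \max\big\{\|\varphi(p)-\varphi(p')\|_\infty:\psi(p)=\psi(p')\big\},$$

where $\psi$ ranges over continuous maps $[0,1]^q\to\mathbb R^r$.

**Theorem 2.5.** *There is $B=B(\varphi)$ such that, for $K,m\ge1$ and $L>3qK+B$, the target $\varphi\circ\Gamma^K$ is exactly representable and the following hold.*

1. *Every finite training set is fitted exactly with at most $rm(L-K)+(2m+1)qK+B$ non-zero parameters. Some finite training set requires at least $rmL$.*
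2. *For every finite $X$ and every $\eta>0$, every near-minimizer has $e_\infty\ge\omega(\varphi)/2$.*

*Moreover, $\omega(\varphi)>0$ for the readout*

$$\varphi_i(d)=\min\{d_1+d_2+d_3,\ 2d_j+2d_k\},\qquad\{i,j,k\}=\{1,2,3\}.\tag{1}$$

The algorithm defined by (1) uses only additions and minima, yet it has no certificate. Since BF does have one, we would like to tell the two cases apart.

**Theorem 2.6.** *Given a MinAgg GNN $\theta^*$ with rational parameters, one can decide whether $f_{\theta^*}$ has a certificate among networks with the same $L$ and $m$. If it does, one can compute a certificate consisting of trees with real algebraic features and weights.*

*Proof Sketch.* Min aggregation reduces all graphs to a single tree with variable features. A certificate fails to exist exactly when some sparse network, with infinite and infinitesimal parameters allowed, has an error that no real input reveals. This can be written as one sentence in a decidable theory of pairs of real closed fields. ∎

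## 3 Discussion

Alignment and sparsity together do not guarantee extrapolation. Appending a small readout to multi-source BF and training end to end can turn low loss into a guarantee of error, and further examples do not help. In this respect a norm penalty is more than a convenient proxy for $L_0$: it limits steepness, which is what the covering argument of [14] needs.

Our results concern near-optimal networks, and we make no claim about which networks gradient descent finds. Theorem 2.4 leaves open whether scalar counterexamples exist for $m<32$. We give no useful bound on the running time in Theorem 2.6.

## A Definitions and notation

The *cost* of a network is its number of non-zero weights and biases. Copying a non-negative number through a sublayer costs 1. A hidden neuron with no non-zero outgoing weight can be deleted, so a network of cost $a$ needs at most $a$ hidden neurons.

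**Fact A.1.** *The first $K$ layers can compute $\Gamma^K$ at cost $(2m+1)qK$. The remaining layers can then apply any MLP with $m(L-K)$ sublayers at each node, at the cost of that MLP.*

*Proof.* As in [9], for each coordinate and each step, form $x_u+w_{uv}$ with two weights and copy through the other $2m-1$ sublayers. In later layers, set the aggregation MLP to zero and use only the input $h_v^{(\ell-1)}$ of the update MLP. ∎

**Fact A.2.** *If some network of cost at most $a$ fits $X$ exactly, where $a$ is an integer, then every near-minimizer has cost at most $a$.*

*Proof.* Its loss is less than $\eta(a+1)$. ∎

Networks within $\epsilon$ of the infimum exist for every $\epsilon>0$. A positive lower bound on the error of all near-minimizers therefore rules out a certificate.

**Lemma A.3.** *If $\|\theta\|_0<(r+1)mL$, then on one-node graphs the output is a function of $\psi(x)$, for some continuous $\psi:[0,1]^q\to\mathbb R^r$.*

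*Proof.* One of the $mL$ update matrices has at most $r$ non-zero entries, so it reads at most $r$ coordinates. Let $\psi(x)$ list them, padded with zeros. On a one-node graph, everything after an update sublayer is determined by that sublayer's output. ∎

## B Warm-up: A finite part of a tripod passes through one neuron

*Proof of Theorem 2.2.* Choose $M$ so that $My_3\ge1$ for all $y\in Y$ with $y_3>0$. The first sublayer, of cost 6, computes

$$s=\sigma(4+y_1-y_2+y_3),\qquad j=\sigma(1-My_3).$$

The second, of cost 2, computes $z=\sigma(s-3j)$. On $Y$,

$$z=\begin{cases}1+y_1-y_2\in[0,2]&\text{if }y_3=0,\\ 4+y_3&\text{if }y_3>0.\end{cases}$$

The next $n-4$ sublayers copy $z$. The penultimate sublayer computes $\sigma(1-z)$, $\sigma(z-1)$, $\sigma(z-2)$ and $\sigma(z-4)$, at cost 8. The last, of cost 4, returns

$$y_1=\sigma\big(\sigma(z-1)-2\sigma(z-2)\big),\qquad y_2=\sigma(1-z),\qquad y_3=\sigma(z-4).$$

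The total cost is $n+16$.

Conversely, an MLP of cost less than $2n$ has a matrix with at most one non-zero entry. Its output is then a function of a continuous $\psi:\mathbb T\to\mathbb R$. Among the three unit vectors, let $\mathbf e_i$ have the median value of $\psi$. The other two are joined by a path in $\mathbb T$ on which $y_i=0$, and $\psi$ takes the value $\psi(\mathbf e_i)$ at some point of this path. That point and $\mathbf e_i$ receive the same output, so one of them has error at least $1/2$. ∎

**Lemma B.1.** *Let $t\ge1$ and $n\ge t+4$ be integers, and suppose every positive $y_3$ in $Y$ is at least $4^{-t}$. Then the identity on $Y$ can be computed with $n$ sublayers, cost $n+16+t$, and all parameters in $[-4,4]$.*

*Proof.* Compute $4^ty_3$ over the first $t$ sublayers while carrying $s$. Compute $j$ in sublayer $t+1$ and $z$ in sublayer $t+2$. These sublayers cost $5+2(t-1)+3+2$. Copying and decoding cost a further $(n-t-4)+12$. ∎

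## C Sparsity regularized GNNs fail on every training set

### C.1 Nearest-source classification

*Proof of Theorem 2.3.* Put $t_{jk}=\sigma(d_j-d_k)$. Since $\min(d_j,d_k)=d_j-t_{jk}$,

$$N_1=\sigma(t_{21}-t_{23}),\qquad N_2=\sigma(t_{12}-t_{13}),\qquad N_3=\sigma(t_{23}-t_{21}).$$

So two sublayers of total cost 14 compute $N$ from $d$. Fact A.1, followed by copying, gives an exact network.

The training labels form a finite subset of $\mathbb T$. Replace the copying by the MLP of Theorem 2.2 with $n=m(L-K)-2$. The resulting network fits $X$ at cost

$$3K(2m+1)+14+\big(m(L-K)-2+16\big)=mL+(5m+3)K+28.$$

This proves (1). The cost is below $2mL$ because $L\ge8K+29$.

For (2), take $\psi$ from Lemma A.3 with $r=1$. On a one-node graph, $d=x$. The points $p_i=(1,1,1)-\mathbf e_i$ satisfy $N_i(p_i)=1$. Choose $i$ so that $\psi(p_i)$ is the median of the three values. Then $\psi(p)=\psi(p_i)$ for some $p$ on the segment joining the other two points. The $i$th coordinate of $p$ is 1, so $N_i(p)=0$. The network therefore errs by at least $1/2$ at $p$ or at $p_i$. Fact A.2 gives the final claim. ∎

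Using Lemma B.1 in place of Theorem 2.2 in this proof gives the following.

**Corollary C.1.** *Suppose all features and edge weights in $X$ are multiples of $4^{-t}$, where $t\ge1$, and $L\ge8K+29+t$. If the loss for $N$ is minimized over networks with parameters in $[-4,4]$, then every near-minimizer has $e_\infty\ge1/2$.*

### C.2 Scalar networks and large graphs

Consider stars whose center has feature $1/2$. We describe such a star by the set $P\subset\Omega_0$ of its leaf data.

**Lemma C.2.** *If $q=c=1$ and $\|\theta\|_0<mL+2m$, then there is a continuous $\psi:\Omega_0\to\mathbb R$ such that the output at the center depends only on $\psi(P)$. The dependence is Lipschitz in the Hausdorff distance.*

*Proof.* Suppose first that some update matrix is zero. After that layer, all nodes carry the same constant vector. Take $\psi(x,w)=w$, and consider two stars whose sets of weights are within Hausdorff distance $\delta$. By induction over the remaining layers, the features of their centers differ by $O(\delta)$, as do the features of any two leaves whose weights differ by at most $\delta$. The constants do not depend on the number of leaves, since a minimum is 1-Lipschitz in the supremum norm.

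Otherwise, the update matrices cost at least $mL$, so the aggregation matrices cost less than $2m$ in total. A non-constant aggregation MLP has $m$ non-zero matrices. Hence at most one aggregation MLP is non-constant. If there is none, take $\psi=0$.

If there is one, say in layer $\ell$, then one of its matrices has exactly one non-zero entry. Before layer $\ell$, the feature of each node $u$ is a continuous function of $x_u$ alone. The coordinate read by that entry is therefore a continuous function $\psi(x_u,w_{uv})$, and the message is a Lipschitz function of it. The center's own message is fixed, and after layer $\ell$ the center is updated from its own feature alone. The claim follows. ∎

*Proof of Theorem 2.4.*

**Fitting the data.** Put $\rho_i=\sigma(1/3-g_i)$. On $\Omega_0$ we have $g_i\ge0$, and $g_i+g_j\ge1$ for $i\ne j$. Thus $\rho\in\mathbb T$. Also $\sigma(1/3-\rho_i)=\min(1/3,g_i)$. Sending these three messages and adding their minima computes $S$ exactly.

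Only finitely many values of $\rho$ occur on the edges and self-loops of the training graphs. In the first aggregation MLP, compute $\rho$ at cost 9, apply Theorem 2.2 with $n=m-2$, and form the messages at cost 6. This costs $m+29$. Adding the three minima and copying the sum through all update sublayers costs $mL+2$. The total is

$$mL+m+31<mL+2m.$$

By Fact A.2, Lemma C.2 applies to every near-minimizer.

**Finding a collision.** The three corner regions $\Omega_0\setminus\Omega_i$ are disjoint. Fix a minimizer and a maximizer of $\psi$, and choose $i\in\{1,2,3\}$ so that both lie in $\Omega_i$. Since $\Omega_i$ is convex,

$$\psi(\Omega_i)=\psi(\Omega_0).\tag{2}$$

**Small graphs.** Let $p_i$ be the vertex of the square at which $g_i=0$. By (2), some $p\in\Omega_i$ has $\psi(p)=\psi(p_i)$. The stars $\{p\}$ and $\{p,p_i\}$ receive the same output.

All three functions $g_j$ are at least $1/2$ on the center's self-loop, and $g_j(p_i)\ge1$ for $j\ne i$. So adding the leaf $p_i$ lowers the $i$th summand of $S$ from $1/3$ to 0 and leaves the others unchanged. One of the two stars has error at least $1/6$.

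**Large graphs.** Draw independent sequences of leaves from $\Omega_0$ and from $\Omega_i$. Almost surely, the first $n$ leaves converge to the respective region in Hausdorff distance. The two values of $S$ then tend to 0 and $1/3$. By (2) and Lemma C.2, the difference between the two network outputs tends to 0.

By Fatou's lemma, the two expected errors sum to at least $1/3-o(1)$. Each of the events $I=0$ and $I=i$ has probability $1/4$, which gives $1/12-o(1)$. ∎

### C.3 General readouts

**Lemma C.3.** *Let $P\subset\mathbb R_{\ge0}^c$ be a finite union of polytopes of dimension at most $r$, where $r\ge1$. There is $B_0$ such that, for every finite $Y\subset P$ and every $n\ge B_0$, some MLP with $n$ sublayers and cost at most $rn+B_0$ is the identity on $Y$.*

*Proof.* Write $P=\bigcup_jP_j$. Choose affine maps $\pi_j:\mathbb R^c\to\mathbb R^r$, each injective on $P_j$. After translating them, the sets $Q_j=\pi_j(P_j)$ are disjoint, and all sets $\pi_j(P)$ lie in some box $[0,H]^r$. Choose affine maps $A_j$ with $A_j\pi_j(y)=y$ on $P_j$.

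For a polytope $Q=\{y:\lambda_k(y)\le0\text{ for all }k\}$, put $\delta_Q=\sum_k\sigma(\lambda_k)$. This vanishes exactly on $Q$. For large $M$, the function $\chi_j=\sigma(1-M\delta_{P_j})$ is the indicator of $P_j$ on $Y$. Then $\chi_j'=\sigma(\chi_j-\sum_{k<j}\chi_k)$ selects the first polytope containing $y$. Define

$$E(y)=\sum_j\sigma\big(\pi_j(y)-H(1-\chi_j'(y))\mathbf 1\big),\qquad D(z)=\sum_j\sigma\big(A_jz-M_0\delta_{Q_j}(z)\mathbf 1\big).$$

On $Y$, the value $E(y)$ is $\pi_j(y)$ for the selected $j$. The $Q_j$ are disjoint and compact, so for large $M_0$ we have $D=A_j$ on each $Q_j$. Hence $D\circ E$ is the identity on $Y$.

Both maps are computed by MLPs whose depth and cost are bounded independently of $Y$, since only $M$ depends on $Y$. Between them, copy $r$ coordinates through the remaining sublayers. ∎

*Proof of Theorem 2.5.*

**Fitting the data.** Every continuous piecewise affine function with finitely many pieces is computed by a ReLU network [1]. We apply this to $\varphi$, extended by clamping its input to the cube. A final ReLU changes nothing, because $\varphi\ge0$. Fact A.1 and copying give an exact network. Replacing the copying by Lemma C.3, applied to the image of $\varphi$, gives the upper bound in (1) for a suitable $B$.

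**The matching lower bound.** Restrict a network of cost less than $rmL$ to one-node graphs. After deleting unused neurons, it has at most $J=2^{rmL+c}$ activation patterns. Some update matrix has rank less than $r$, so its image lies in $J$ affine subspaces of dimension at most $r-1$.

Choose $rJ+1$ points in an $r$-dimensional piece of the image of $\varphi$, with any $r+1$ of them affinely independent. Each subspace contains at most $r$ of these points. So no such network fits one-node examples with these labels.

**Error of near-minimizers.** Since $L>3qK+B$, the upper bound in (1) is less than $(r+1)mL$. By Fact A.2 and Lemma A.3, a near-minimizer factors through a continuous map to $\mathbb R^r$ on one-node graphs. It therefore gives equal outputs to two inputs whose labels differ by at least $\omega(\varphi)$. This proves (2).

**The dynamic program.** With $s=d_1+d_2+d_3$, the readout (1) is $\varphi_i=s-\sigma(2d_i-s)$. At most one of the numbers $2d_i-s$ is positive, so $r=2$. We use van Kampen's theorem [7]: *under any continuous map from $K_{3,3}$ to $\mathbb R^2$, the images of some two vertex-disjoint edges intersect.*

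Draw $K_{3,3}$ in the cube as follows. Let $s_j=j/3$ for $j=1,2,3$. Its vertices are the points $(s_j/3)\mathbf 1$ and the points $\mathbf e_i$. The edge $(j,i)$ runs straight from $(s_j/3)\mathbf 1$ to $s_j\mathbf e_i$, and then straight to $\mathbf e_i$.

Along this edge, $\varphi=s\mathbf 1-\tau\mathbf e_i$ with $\tau\ge0$, and $\tau=0$ implies $s=s_j$. Suppose the $\varphi$-images of edges $(j,i)$ and $(j',i')$ meet, with $i\ne i'$, so that

$$s\mathbf 1-\tau\mathbf e_i=s'\mathbf 1-\tau'\mathbf e_{i'}.$$

The remaining coordinate gives $s=s'$. Hence $\tau=\tau'=0$ and $j=j'$.

Vertex-disjoint edges therefore have disjoint compact images under $\varphi$, at distance at least some $\delta>0$. By van Kampen's theorem, every continuous $\psi:[0,1]^3\to\mathbb R^2$ identifies points on two such edges. Thus $\omega(\varphi)\ge\delta$. ∎

## D Deciding whether a certificate exists

Let $f=f_{\theta^*}$ and $a=\max(1,\|\theta^*\|_0)$. Let $\Theta$ be the parameter space with all hidden widths equal to $a$. Every network of cost at most $a$, including $\theta^*$, is equivalent to a member of $\Theta$ of no greater cost.

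### D.1 Reducing all graphs to one tree

Let $T$ be the complete rooted tree of depth $L$ with $2La$ children per internal node. Its features and edge weights range over a cube $Z$. Write $F(\theta,z)$ for the output at the root, and put

$$\Delta(\theta,z)=\|F(\theta,z)-F(\theta^*,z)\|_\infty .$$

This function is semialgebraic, with an explicit definition over $\mathbb Q$.

An *unfolding* of $(G,v)$ is a map $\pi:V(T)\to V(G)$ that sends the root to $v$ and each child of $t$ into $\mathcal N(\pi(t))$. Pulling back features and weights gives a point of $Z$. Each pair $(G,v)$ has finitely many unfoldings. The next lemma iterates the critical-set observation for max pooling in [11].

**Lemma D.1.** *For each $\theta\in\Theta$ and each $(G,v)$, some unfolding preserves the outputs of both $\theta$ and $\theta^*$. In particular, $e_\infty(\theta)=\max_{z\in Z}\Delta(\theta,z)$.*

*Proof.* Let the children of $t$ list a minimizing neighbor of $\pi(t)$ for each of the two networks, each layer and each message coordinate. We claim that $h_t^{(\ell)}=h_{\pi(t)}^{(\ell)}$ whenever $t$ has depth at most $L-\ell$.

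This holds for $\ell=0$. For $\ell\ge1$, the inductive hypothesis applies to all neighbors of $t$, including its parent. So every message received by $t$ is also received by $\pi(t)$, and the minimizing messages are among them. ∎

### D.2 Removing the regularization parameter

Let $s\le a$ be the least integer such that $f$ is a uniform limit of networks of cost at most $s$. By Lemma D.1 this is a first-order condition over the reals, so Tarski's decision procedure computes $s$. Let $\Theta_s=\{\theta\in\Theta:\|\theta\|_0\le s\}$.

**Lemma D.2.** *A set $X$ is a certificate if and only if, for some $C>0$,*

$$\min\{1,e_\infty(\theta)\}\le Ce_X(\theta)\qquad\text{for all }\theta\in\Theta_s.\tag{3}$$

*Proof.* Assume (3). By minimality of $s$, there is $\gamma\in(0,1]$ such that all networks of cost below $s$ have $e_\infty\ge\gamma$. They therefore have $e_X\ge\gamma/C$. Take $\eta_0=\gamma/(C(s+1))$.

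The infimum of the loss is at most $\eta s$. So a network within $\epsilon<\eta\le\eta_0$ of it has loss at most

$$\eta s+\epsilon<\eta(s+1)\le\gamma/C.$$

Its cost is therefore exactly $s$, and $e_X\le\epsilon$. Since $C\epsilon<1$, inequality (3) gives $e_\infty\le C\epsilon$.

Conversely, let $X$ be a certificate with constants $C$ and $\eta_0$. Let $s'\le s$ be the least cost bound under which $e_X$ has infimum zero. Fix $\eta\le\eta_0$ small enough that the loss has infimum $\eta s'$.

A network of cost at most $s'$ with $e_X<\eta$ is within $e_X$ of this infimum, so it has $e_\infty\le Ce_X$. Letting $e_X\to0$ shows that $s'=s$. If instead $e_X\ge\eta$, then $1\le e_X/\eta$. So (3) holds with constant $\max(C,1/\eta)$. ∎

### D.3 Removing the training set

*Proof of Theorem 2.6.* A certificate exists if and only if there are a non-empty finite set $Z'\subset Z$ and $C>0$ such that

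$$\min\{1,\Delta(\theta,z)\}\le C\max_{z'\in Z'}\Delta(\theta,z')\qquad\text{for all }\theta\in\Theta_s,\ z\in Z.\tag{4}$$

Indeed, given a certificate, take all unfoldings of its members and apply Lemmas D.1 and D.2. Given (4), the trees in $Z'$ satisfy (3) with constant $C|Z'|$.

A *tame pair* $(\mathbb F,\mathbb E)$ is a real closed field $\mathbb F$ with a proper real closed subfield $\mathbb E$, subject to one condition. Each element of $\mathbb F$ bounded in absolute value by an element of $\mathbb E$ must differ from some element of $\mathbb E$ by less than every positive element of $\mathbb E$.

Van den Dries and Lewenberg [4] prove that *the first-order theory of tame pairs is complete*. Its axioms are recursive, so it is decidable. By completeness of the reals, $(\mathbb F,\mathbb R)$ is tame for every proper real closed extension $\mathbb F$ of $\mathbb R$.

Consider the following sentence $\Sigma$, with $\Theta_s$, $Z$ and $\Delta$ interpreted over $\mathbb F$:

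> There are $\theta\in\Theta_s$ and $z\in Z$ such that $C\,\Delta(\theta,z')<\min\{1,\Delta(\theta,z)\}$ for every positive $C\in\mathbb E$ and every $z'\in Z$ with coordinates in $\mathbb E$.

We claim that $\Sigma$ holds in tame pairs exactly when there is no certificate.

Suppose (4) fails for every $Z'$ and $C$. Then any finitely many of the inequalities in $\Sigma$, indexed by real $C$ and $z'$, have a common real solution $(\theta,z)$. By the compactness theorem, all of them have a common solution in a proper elementary extension $\mathbb F$ of $\mathbb R$. So $\Sigma$ holds in $(\mathbb F,\mathbb R)$, and hence in every tame pair.

Conversely, suppose $\Sigma$ holds in $(\mathbb F,\mathbb R)$. For any finite real $Z'$ and real $C>0$, the corresponding inequalities have a solution over $\mathbb F$. By Tarski's transfer principle they have one over $\mathbb R$. So (4) fails.

Deciding $\Sigma$ therefore decides whether a certificate exists. If one does, test for $n=1,2,\dots$ whether (4) holds for some $C$ and some $n$ points of $Z$. Each test is a first-order sentence over the reals, and one of them succeeds. Quantifier elimination then produces a solution with real algebraic coordinates, and the corresponding $n$ trees form a certificate. ∎
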